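# Finite-dimensional approximation of Gaussian processes in every norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mercer eigenfunctions of a Gaussian process (GP) are an optimal basis for squared error under one input density, and can be far from optimal otherwise. We prove that independent sample paths of the prior are a nearly optimal basis for every covariance function, every norm and every set of training inputs. The span of $k$ paths contains a predictor whose expected error is at most $(1-m/k)^{-1/2}$ times that of the best $m$-dimensional model, up to a correction of $m$ of order $\sqrt{m\log k}+\log k$. The factor is asymptotically sharp. The same basis competes with nonlinear models, such as sparse expansions and neural networks. It follows that in any norm the minimal model size can be found from a convex problem.

## 1 Introduction

Exact GP regression on $n$ observations costs $O(n^3)$ operations, so the predictor is often replaced by a model of dimension $m<n$. One must then choose a basis and a value of $m$. For squared error, Zhu *et al.* (1997) showed that the leading Mercer eigenfunctions are asymptotically the best basis. Ferrari Trecate, Williams and Opper (1999) kept this basis for finite $n$, optimized the coefficients, and proposed discarding the eigenvalues below $\sigma^2/n$, where $\sigma^2$ is the noise variance.

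One of their motivations was controller design, where the uniform error, or the error in a derivative, may matter more than the mean square. In such norms the best coefficients depend nonlinearly on the function, and no eigenproblem describes the best basis. The optimal error for a fully observed process is called its average Kolmogorov width. Its order is known for particular processes (e.g. Maiorov, 1993), and Creutzig (2002) related its rate of decay to worst-case widths. Li and Linde (1999) linked the rates of linear approximation to small ball probabilities, which Mourtada (2026) has recently characterized by localized geometric quantities.

A sharp general comparison is available in Hilbert space. There the span of $k$ sample paths has mean square error at most $1+m/(k-m-1)$ times that of the first $m$ eigenfunctions. This is the randomized range finder of Halko, Martinsson and Tropp (2011, Theorem 10.5; see also Boullé and Townsend, 2022). The proof needs the optimal residual to be Gaussian and independent of the coefficients. In other norms this fails, and restoring it by using linear coefficients can cost a factor $\sqrt{\log m}$ (Section 5).

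Our main results are:

1. For every GP, norm and set of inputs, the best predictor in the span of $k$ prior paths has expected error at most
$$\Big(1-\frac{(\sqrt m+30\sqrt{\log k})^2}{k}\Big)^{-1/2}$$
times that of the best $m$-dimensional model, whenever the bracket is positive. If $k\to\infty$ and $m/k\to\alpha<1$, the worst possible ratio tends exactly to $(1-\alpha)^{-1/2}$. Thus no norm is asymptotically harder than a Hilbert norm.

2. Nonlinear models obey the same comparison. A choice among $M$ spaces, made after seeing the targets, counts as only $2\log M$ extra dimensions. A curved model counts according to its metric dimension.

3. The minimal model size is determined by the least mean square norm, in the reproducing kernel Hilbert space (RKHS), of a predictor with the required accuracy.

No smoothness, stationarity or eigenvalue decay is assumed, and no constant depends on the norm.

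## 2 Problem statement

Let $f$ be a zero-mean Gaussian element of a real separable Banach space $(B,\|\cdot\|)$. Examples are continuous functions with the uniform norm, and $L^q(p)$ for a test density $p$. Let $\mathbb H\subset B$ be the RKHS of $f$, with norm $|\cdot|_{\mathbb H}$. A functional $\xi\in B^*$ has norm $|\xi|_{\mathbb H}=(\mathrm E\,\xi(f)^2)^{1/2}$ on $\mathbb H$.

The data are a zero-mean vector $\bar t\in\mathbb R^n$, jointly Gaussian with $f$. The main case is regression, $t_i=f(x_i)+\epsilon_i$, with independent noise of variance $\sigma^2\ge0$. The inputs are arbitrary and fixed, so all our bounds can also be averaged over random inputs.

Write $\hat f=\mathrm E[f\mid\bar t\,]$ for the GP predictor and $r=f-\hat f$ for its residual, which is independent of $\bar t$. Then $\hat f=Ug$, where $g$ has the standard Gaussian law $\gamma$ on some $\mathbb R^N$ and $U:\mathbb R^N\to\mathbb H$ is injective with norm at most one. We omit the trivial case $N=0$. Put
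$$\ell(u)=\mathrm E\|u+r\|,\qquad e=\ell(0).$$
The function $\ell$ is convex, even and 1-Lipschitz, with $\max(\|u\|,e)\le\ell(u)\le\|u\|+e$. A predictor $s=s(\bar t)$ has error $\mathrm E\|f-s\|=\mathrm E\,\ell(\hat f-s)$, so $e$ is the Bayes error.

**Definition 1** *A model is a nonempty set $\mathcal M\subset B$. Its error is the infimum of the errors of predictors with values in $\mathcal M$, that is*
$$\mathcal E(\mathcal M)=\mathrm E\inf_{s\in\mathcal M}\ell(\hat f-s).$$
*We write $\mathcal E_m$ for the infimum of $\mathcal E(\mathcal M)$ over affine spaces of dimension at most $m$. For copies $f_1,\dots,f_k$ of $f$, independent of each other and of $(f,\bar t)$, we set*
$$\mathcal S_k=\mathrm{Span}\{f_1,\dots,f_k\},\qquad \mathcal R_k=\mathrm E\,\mathcal E(\mathcal S_k).$$
*A model has metric dimension at most $m$ at resolution $\rho$ if there is a set $\mathcal N\subset B$ such that each point of the model is within $\rho$ of $\mathcal N$, and each ball of radius $R\ge\rho$ contains at most $(3R/\rho)^m$ points of $\mathcal N$.*

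The spaces competing in $\mathcal E_m$ may depend on the norm, the inputs and the noise level. The law of $\mathcal S_k$ depends on none of these. We compare the two through a third quantity.

**Definition 2** *For $\beta>0$ and real $m\ge0$ let*
$$\ell_\beta(u)=\min_{h\in\mathbb H}\Big\{\ell(u-h)+\frac\beta2|h|_{\mathbb H}^2\Big\},\qquad W(m)=\sup_{\beta>0}\Big\{\mathrm E\,\ell_\beta(\hat f)-\frac{\beta m}2\Big\}.\tag{1}$$
*The minimizer in the first expression is denoted by $h_\beta(u)$.*

Clearly $W$ is nonincreasing and $e\le W(m)\le\mathrm E\|f\|$.

We use the following published facts. Here $\gamma_A$ is $\gamma$ conditioned on a set $A$ of positive measure.

- *Concentration* (Bogachev, 1998). A Lipschitz function $F$ satisfies $\mathrm{Var}\,F(g)\le\mathrm E|\nabla F(g)|^2$. If $F$ is 1-Lipschitz, then $P(F(g)>\mathrm EF(g)+t)\le e^{-t^2/2}$. A zero-mean Gaussian element $X$ of $B$ satisfies $\mathrm E\|X\|^2\le3(\mathrm E\|X\|)^2$.
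- *Transport* (Talagrand, 1996). One can couple $X\sim\gamma_A$ with $g$ so that $\mathrm E|X-g|^2\le2\log(1/\gamma(A))$.
- *Contraction* (Caffarelli, 2000). If $A$ is convex, then $\gamma_A$ is the law of $T(g)$ for a Lipschitz map $T$ whose Jacobian is almost everywhere symmetric, with $0\preceq\nabla T\preceq I$.
- *Comparison* (Gordon, 1985). Let $X_{uv},Y_{uv}$ be continuous zero-mean Gaussian processes on a product of compact metric spaces. Suppose that $\mathrm EX_{uv}X_{u'v'}\le\mathrm EY_{uv}Y_{u'v'}$, with equality whenever $u=u'$. Then, for any continuous function $a$, the variable $\max_u\min_v(Y_{uv}+a_{uv})$ is stochastically no larger than $\max_u\min_v(X_{uv}+a_{uv})$.

## 3 Nearly optimal finite-dimensional models

We shall show that no model of size $m$ has error below $W(m)$, and that $\mathcal S_k$ almost attains $W(m)$. Four lemmas come first.

**Lemma 3** *For $m>0$, $W(m)$ is the infimum of the errors of predictors $h\in\mathbb H$ with $\mathrm E|h|_{\mathbb H}^2\le m$. For each $\varepsilon>W(m)$ there is such a predictor which has error at most $\varepsilon$ and is a 1-Lipschitz function of $g$ with values in $\mathbb H$.*

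**Proof.** By (1), every such predictor has error at least $W(m)$. Conversely, consider $h_\beta(Ug)$. On $\mathbb H$, the map $h_\beta$ is the identity minus the proximal map of $\ell/\beta$. It is therefore 1-Lipschitz (Moreau, 1965), and it is continuous in $\beta$ by strong convexity. Its norm is at most $L/\beta$, where $L$ is the Lipschitz constant of $\ell$ on $\mathbb H$.

Thus $m(\beta)=\mathrm E|h_\beta(Ug)|^2_{\mathbb H}$ is continuous and tends to zero as $\beta\to\infty$. The error of this predictor is
$$\mathrm E\,\ell_\beta(\hat f)-\beta m(\beta)/2\le W(m)+\beta\,(m-m(\beta))/2 .$$
If $m(\beta)=m$ for some $\beta$, take that value. Otherwise $m(\beta)<m$ for all $\beta$, and any sufficiently small $\beta$ will do. $\square$

The next lemma is the central step. It bounds the gain from tuning $m$ parameters after seeing a Gaussian vector, however nonlinear the tuning is.

**Lemma 4** *Let $\psi:\mathbb R^N\times\mathbb R^m\to[0,\infty)$ be convex and Lipschitz, and suppose that $\psi(x+y,z)+\psi(x-y,z)-2\psi(x,z)\le\beta|y|^2$ for all $x,y,z$. Then*
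$$\inf_z\mathrm E\,\psi(g,z)\le\mathrm E\inf_z\psi(g,z)+\frac{\beta m}2 .$$

**Proof.** Mollify $\psi$, which changes it by an arbitrarily small uniform amount, and add $\alpha|z|^2$. The added term can be removed at the end by letting $\alpha\downarrow0$ and using dominated convergence. So we may assume that $\psi$ is smooth, with bounded $x$-gradient and bounded second derivatives, and that $\psi_{xx}\preceq\beta I$ and $\psi_{zz}\succeq2\alpha I$. For $0\le t\le1$ set
$$V(t,x,z)=\mathrm E\,\psi(x+\sqrt{1-t}\,g,z),\qquad F(t,x)=\min_zV(t,x,z).$$
By the implicit function theorem, with derivatives of $V$ taken at the minimizer,
$$F_t=V_t=-\tfrac12\mathrm{Tr}\,V_{xx},\qquad F_{xx}=V_{xx}-S,\qquad S=V_{xz}V_{zz}^{-1}V_{zx}.$$
Joint convexity gives $0\preceq S\preceq V_{xx}\preceq\beta I$. Since $S$ has rank at most $m$, we have $\mathrm{Tr}\,S\le\beta m$. Hence
$$\frac d{dt}\mathrm E\,F(t,\sqrt t\,g)=-\tfrac12\mathrm E\,\mathrm{Tr}\,S\ge-\frac{\beta m}2 .$$
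Integrating from 0 to 1 proves the claim. $\square$

For curved models we need a transport inequality that involves only the measure of a set relative to a surrounding ball.

**Lemma 5** *Let $Q\subset\mathbb R^N$ be an origin-symmetric convex body, and let $A\subset x+Q$ have $\gamma(A)>0$. There are a vector $a$ and a coupling of $X\sim\gamma_A$ with $g$ such that*
$$\mathrm E|X-a-g|^2\le7\Lambda,\qquad\Lambda=\log\frac{\gamma(x+2Q)}{\gamma(A)} .$$

**Proof.** For $1\le s\le2$ let $a$ and $\Sigma$ be the mean and covariance of $\gamma_{x+sQ}$, and let $T$ be Caffarelli's map onto this measure. The variance bound gives $\Sigma\preceq I$. With Gaussian integration by parts it also gives
$$\mathrm{Tr}\,\Sigma\le\mathrm E\,\mathrm{Tr}\big[(\nabla T)^2\big]\le\mathrm E\,\mathrm{Tr}\,\nabla T=\mathrm E\langle g,T(g)-a\rangle .$$
Therefore
$$\mathrm E|T(g)-a-g|^2\le N-\mathrm{Tr}\,\Sigma .\tag{2}$$

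As a function of $x$, the mean $a$ vanishes at the origin and has Jacobian $I-\Sigma$. Integrating along a segment gives $a=Px$ with $0\preceq P\preceq I$, so $\langle a,x-a\rangle\ge0$. Let $\varphi$ be the density of $\gamma$. Differentiating $\gamma(x+sQ)=s^N\int_Q\varphi(x+sy)\,dy$ yields
$$s\frac d{ds}\log\gamma(x+sQ)=N-\mathrm{Tr}\,\Sigma+\langle a,x-a\rangle\ge N-\mathrm{Tr}\,\Sigma .$$
Integrate against $ds/s$. Since $\gamma(A)\le\gamma(x+Q)$, some $s\in[1,2]$ has $N-\mathrm{Tr}\,\Sigma\le\Lambda/\log2$. Fix this $s$.

The set $T^{-1}A$ has Gaussian measure $\gamma(A)/\gamma(x+sQ)\ge e^{-\Lambda}$. Couple $g'\sim\gamma_{T^{-1}A}$ with $g$ so that $\mathrm E|g'-g|^2\le2\Lambda$, and put $X=T(g')$, which has law $\gamma_A$. As $T$ is 1-Lipschitz, (2) gives
$$\mathrm E|X-a-g|^2\le\big(\sqrt2+1/\sqrt{\log2}\big)^2\Lambda\le7\Lambda.\qquad\square$$

The last lemma is a crude estimate, needed only on an event of small probability.

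**Lemma 6** *If $0<m\le k-2$ and $\varepsilon>W(m)$, then $D=\inf_{s\in\mathcal S_k}\ell(\hat f-s)$ satisfies $(\mathrm ED^2)^{1/2}\le17k^{7/2}\varepsilon$.*

**Proof.** Take $h$ from Lemma 3. The operator $\mathrm E[h\otimes h]$ on $\mathbb H$ has trace at most $m$. Let $\mathcal V$ be the span of its $k-2$ leading eigenvectors, or its range if the rank is smaller. Suppose that $\xi\in B^*$ vanishes on $\mathcal V$, with $\|\xi\|\le1$ and $|\xi|_{\mathbb H}>0$. Then
$$\mathrm E\,\xi(h)^2\le\frac m{k-1}|\xi|_{\mathbb H}^2\le\Big(1-\frac1{2k}\Big)^2|\xi|_{\mathbb H}^2 .$$
Let $Z=\xi(f)/|\xi|_{\mathbb H}$, and let $\tilde Z$ be $Z$ clipped at $\pm2\sqrt k$. We have $\mathrm EZ\tilde Z=P(|Z|\le2\sqrt k)\ge1-1/(4k)$. Splitting $f$ as $(f-h)+h$ gives
$$\Big(1-\frac1{4k}\Big)|\xi|_{\mathbb H}\le\mathrm E\,\xi(f)\tilde Z\le2\sqrt k\,\varepsilon+\Big(1-\frac1{2k}\Big)|\xi|_{\mathbb H},$$
so $|\xi|_{\mathbb H}\le8k^{3/2}\varepsilon$. By the Hahn–Banach theorem,
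$$\mathrm{dist}(f,\mathcal V)\le\|f-h\|+8k^{3/2}\varepsilon\,|h|_{\mathbb H},$$
and the right side has mean at most $9k^2\varepsilon$.

Auerbach's lemma provides a projection $\Pi$ onto $\mathcal V$ of norm at most $k-2$. Put $f^\circ=\mathrm E[f\mid\Pi f]$. The difference $f-f^\circ$ is independent of $\Pi f$, so Jensen's inequality gives
$$\mathrm E\|f-f^\circ\|\le\mathrm E\|f-\Pi f\|\le9k^3\varepsilon .$$

The Gaussian vector $f^\circ$ has some rank $j\le k-2$. Let $w\in\mathbb R^k$ be the shortest solution of $\sum w_if_i^\circ=f^\circ$. The mean of an inverse Wishart matrix gives $\mathrm E|w|^2=j/(k-j-1)\le k-2$. Given $w$, the vector $f-\sum w_if_i$ has the law of $(1+|w|^2)^{1/2}(f-f^\circ)$. Hence
$$\mathrm E\,\mathrm{dist}(f,\mathcal S_k)^2\le3k\,(9k^3\varepsilon)^2=243k^7\varepsilon^2 .$$
By Jensen's inequality the same bound holds with $\hat f$ in place of $f$. Finally $D\le e+\mathrm{dist}(\hat f,\mathcal S_k)$ and $e\le\varepsilon$. $\square$

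We can now bound the error of any model from below.

**Theorem 7** *(i) If $\mathcal M$ is a union of $M$ affine spaces of dimension at most $m$, then*
$$W(m+2\log M)\le\mathcal E(\mathcal M).$$
*In particular $W(m)\le\mathcal E_m$.*

*(ii) Let $\varepsilon>\mathcal E(\mathcal M)$ and $0<\eta\le1$. If $\mathcal M$ has metric dimension at most $m$ at resolution $\eta\varepsilon$, then*
$$W\big(7m\log(45/\eta)+14\big)\le(1+\eta)\varepsilon .$$

**Proof.** Fix $\beta>0$. The function $\ell_\beta$ is convex, even and 1-Lipschitz. So for all $s\in B$ and $x,y\in\mathbb R^N$,
$$\mathrm E\,\ell_\beta(\hat f)\le\mathrm E\,\ell_\beta(Ug-s),\qquad\ell_\beta(Ux-s)\le\ell(Uy-s)+\frac\beta2|x-y|^2.\tag{3}$$
The first inequality uses the symmetry of $g$. The second follows from (1) with $h=U(x-y)$. Trying $h_\beta(u)\pm h$ in (1) also gives
$$\ell_\beta(u+h)+\ell_\beta(u-h)-2\ell_\beta(u)\le\beta|h|^2_{\mathbb H}.$$

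(i) Let $z\mapsto s(z)$ be an affine map of $\mathbb R^m$ onto the $j$th space $\mathcal M_j$. Lemma 4 applies to $\psi(x,z)=\ell_\beta(Ux-s(z))$. With (3) it gives
$$\mathrm E\,\ell_\beta(\hat f)\le\mathrm E\inf_{s\in\mathcal M_j}\ell_\beta(Ug-s)+\frac{\beta m}2 .$$
Partition $\mathbb R^N$ into Borel sets $A_j$ such that, on $A_j$, the index $j$ minimizes $\inf_{s\in\mathcal M_j}\ell(Ux-s)$. When $\gamma(A_j)>0$, couple $X_j\sim\gamma_{A_j}$ with $g$ by the transport inequality. The second part of (3) yields
$$\mathrm E\,\ell_\beta(\hat f)\le\mathrm E\inf_{s\in\mathcal M_j}\ell(UX_j-s)+\beta\log\frac1{\gamma(A_j)}+\frac{\beta m}2 .$$
Average with weights $\gamma(A_j)$. The first term becomes $\mathcal E(\mathcal M)$, and the second becomes at most $\beta\log M$. Since $\beta$ is arbitrary, (i) follows.

(ii) The set $\mathcal N$ of Definition 1 is countable. Choose a measurable predictor $s(g)\in\mathcal N$ with error at most $(1+\eta)\varepsilon$. Let $J$ be the least positive integer with $\|Ug-s(g)\|\le J\varepsilon$. Since $\|u\|\le\ell(u)$, we have $\mathrm EJ\le3$. The entropy of $J$ is thus at most that of a geometric variable of mean 3, which is below 2.

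Consider the cells $A=\{s(g)=s,\ J=j\}$ of positive measure. Pick $x_A\in A$ and let $Q_j=\{x:\|Ux\|\le2j\varepsilon\}$. Then
$$A\subset x_A+Q_j,\qquad x_A+2Q_j\subset\{x:\|Ux-s\|\le5j\varepsilon\}.$$
For fixed $j$, a point therefore lies in at most $(15j/\eta)^m$ of the sets $x_A+2Q_j$, and their measures sum to at most that number. Put $\Lambda_A=\log[\gamma(x_A+2Q_j)/\gamma(A)]$. Jensen's inequality gives
$$\sum_A\gamma(A)\Lambda_A\le\sum_jP(J=j)\log\frac{(15j/\eta)^m}{P(J=j)}\le m\log\frac{45}\eta+2 .$$
For each cell take $X$ and $a$ from Lemma 5. By (3),
$$\mathrm E\,\ell_\beta(\hat f)\le\mathrm E\,\ell_\beta(U(g+a)-s)\le\mathrm E\,\ell(UX-s)+\frac{7\beta}2\Lambda_A .$$
Averaging over the cells proves (ii). $\square$

Our main result is the matching upper bound. For $k\ge2$ write
$$\tau(m,k)=\Big(1-\frac{(\sqrt m+30\sqrt{\log k})^2}k\Big)^{-1/2}.$$
Whenever this symbol is used, the bracket is assumed to be positive.

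**Theorem 8** *For every real $m>0$,*
$$\mathcal R_k\le\tau(m,k)\,W(m).\tag{4}$$
*Consequently, for every integer $m\ge1$,*
$$\mathcal R_k\le\tau(m,k)\,\mathcal E_m .\tag{5}$$
*No factor smaller than $(1-m/(k+1))^{-1/2}$ can hold in (5) for all processes.*

**Proof.** Fix $\varepsilon>W(m)$ and take the Lipschitz predictor $h$ of Lemma 3. Set
$$t=6\sqrt{\log k},\qquad\theta=\frac{\sqrt m+4t}{\sqrt k},\qquad\tau_0=(1-\theta^2)^{-1/2},\qquad R=\theta\tau_0 .$$
Then $\theta<1$, $\tau_0^2=1+R^2$ and $m\le k-2$.

*Reduction to a max–min problem.* Since $B$ is separable, $\ell(u)=\sup_i\{\xi_i(u)-b_i\}$ for a sequence $(\xi_i,b_i)$ in $B^*\times\mathbb R$. Let $\ell^q$ be the maximum of the first $q$ terms, and let $T_q$ be the convex hull of the first $q$ pairs. The minimax theorem gives
$$D_q:=\min_{|w|\le R}\ell^q\Big(\hat f+\sum_iw_if_i\Big)=\max_{(\xi,b)\in T_q}\ \min_{|w|=R}\Big\{\xi(\hat f)-b+\sum_iw_i\xi(f_i)\Big\}.$$
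By Dini's theorem $D_q$ increases to $\min_{|w|\le R}\ell(\hat f+\sum w_if_i)$, which is at least the variable $D$ of Lemma 6.

*Comparison.* Let $f'=Ug'+r'$ be a copy of $f=Ug+r$. Let $z\in\mathbb R$ and $\zeta\in\mathbb R^k$ be standard Gaussian. Take these independent of each other and of everything else. For $|w|=R$ define
$$Y_{\xi w}=\sum_iw_i\xi(f_i)+R|\xi|_{\mathbb H}\,z,\qquad X_{\xi w}=R\,\xi(f')+|\xi|_{\mathbb H}\langle\zeta,w\rangle .$$
Their covariances satisfy
$$\mathrm EY_{\xi w}Y_{\xi'w'}-\mathrm EX_{\xi w}X_{\xi'w'}=\big(|\xi|_{\mathbb H}|\xi'|_{\mathbb H}-\mathrm E\,\xi(f)\xi'(f)\big)\big(R^2-\langle w,w'\rangle\big).$$
This is nonnegative, and zero if $\xi=\xi'$. Conditionally on $g$, apply Gordon's comparison with the shift $\xi(\hat f)-b+Rt|\xi|_{\mathbb H}$. When $z\ge-t$, the max–min of the shifted process $Y$ is at least $D_q$. Hence, for every $y$,
$$P(D_q>y)\le e^{-t^2/2}+P\Big(\max_{T_q}\big\{\xi(\hat f+Rf')-b-R(|\zeta|-t)|\xi|_{\mathbb H}\big\}>y\Big).\tag{6}$$

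*Bounding the comparison problem.* The vector $g''=(g+Rg')/\tau_0$ is standard Gaussian. Put $h''=\tau_0h(g'')$. By concentration, outside an event of probability $2e^{-t^2/2}$,
$$|h''|_{\mathbb H}\le\tau_0(\sqrt m+t),\qquad|\zeta|\ge\sqrt{k-1}-t\ge\sqrt k-2t .$$
In that case
$$R(|\zeta|-t)\ge\tau_0\theta(\sqrt k-3t)\ge\tau_0(\sqrt m+t)\ge|h''|_{\mathbb H}.$$
Since $\xi(h'')\le|\xi|_{\mathbb H}|h''|_{\mathbb H}$, the maximum in (6) is then at most
$$D'=\ell(\hat f+Rf'-h'').$$
Now $r+Rr'$ is independent of $g''$ and has the law of $\tau_0r$. Thus
$$\mathrm ED'=\mathrm E\big\|\tau_0\big(Ug''-h(g'')\big)+r+Rr'\big\|\le\tau_0\varepsilon .$$
Letting $q\to\infty$ in (6), we obtain $P(D>y)\le P(D'>y)+p_0$, where $p_0=3e^{-t^2/2}=3k^{-18}$.

*Integration.* By the Cauchy–Schwarz inequality for the quantile function of $D$,
$$\int_0^\infty\min\{p_0,P(D>y)\}\,dy\le(p_0\,\mathrm ED^2)^{1/2}.$$
Lemma 6 therefore gives
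$$\mathcal R_k=\mathrm ED\le\big(\tau_0+17\sqrt3\,k^{-11/2}\big)\varepsilon\le(\tau_0+4/k)\,\varepsilon .$$
Replacing $4t$ by $5t$ increases $\theta^2$ by at least $9/k$, and $(1-x)^{-1/2}$ has derivative at least $1/2$ on $[0,1)$. So $\tau_0+4/k\le\tau(m,k)$. Letting $\varepsilon\downarrow W(m)$ proves (4), and Theorem 7 gives (5).

*Sharpness.* Let $f$ be fully observed in the Euclidean space $\mathbb R^{m+j}$. Give it independent coordinates, $m$ of variance $L^2$ and $j$ of variance $1/j$. Then $\mathcal E_m\le1$. As $j\to\infty$, the Gram matrix of $f,f_1,\dots,f_k$ tends to $I+L^2Z^\top Z$, where $Z$ is a standard Gaussian $m\times(k+1)$ matrix.

The first diagonal entry of the inverse Gram matrix is $\mathrm{dist}(f,\mathcal S_k)^{-2}$. When we next let $L\to\infty$, it tends to a diagonal entry of the orthogonal projection onto $\ker Z$, whose mean is $1-m/(k+1)$. Fatou's lemma and Jensen's inequality give $\liminf\mathcal R_k\ge(1-m/(k+1))^{-1/2}$. $\square$

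Combining Gordon's comparison with convex duality is an established technique for regression with Gaussian designs (Thrampoulidis, Oymak and Hassibi, 2015; Zhou *et al.*, 2022). Theorem 7 is what turns the resulting bound into a statement about the best model.

**Corollary 9** *There is an absolute constant $c$ with the following property. Let $0<\eta\le1/2$ and $\varepsilon>\mathcal E(\mathcal M)$.*

*(i) If $\mathcal M$ is a union of $M$ affine spaces of dimension at most $m$, then $\mathcal R_k\le(1+\eta)\varepsilon$ for all $k\ge c\,\eta^{-1}\big(m+\log(M/\eta)\big)$.*

*(ii) If $\mathcal M$ has metric dimension at most $m$ at resolution $\eta\varepsilon$, then $\mathcal R_k\le(1+\eta)^2\varepsilon$ for all $k\ge c\,\eta^{-1}(m+1)\log(1/\eta)$.*

*These statements and (5) also hold for approximation of the process itself, that is, with $\mathcal E(\mathcal M)$ replaced throughout by $\mathrm E\,\mathrm{dist}(f,\mathcal M)$.*

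**Proof.** Apply (4) at the value $m'$ at which Theorem 7 bounds $W$, increased to 1 if necessary. For large $c$ we have $(\sqrt{m'}+30\sqrt{\log k})^2\le\eta k$, so $\tau(m',k)\le1+\eta$.

For the last assertion, expand $f$ in an orthonormal basis of $\mathbb H$ and let $\bar t$ consist of the first $n$ coefficients. Then $\mathrm E\|r\|\to0$ (Bogachev, 1998), and $|\mathcal E(\mathcal M)-\mathrm E\,\mathrm{dist}(f,\mathcal M)|\le2\mathrm E\|r\|$ for every model. $\square$

**Remark**: Non-Gaussian data, such as class labels, cost only a constant. Suppose that a predictor $s$ built from such data takes values in a fixed $m$-dimensional space and has error $\varepsilon$. The corollary gives $\mathrm E\,\mathrm{dist}(f,\mathcal S_k)\le\tau(m,k)\varepsilon$. A point of $\mathcal S_k$ nearest to $s$ is within $2\|f-s\|+\mathrm{dist}(f,\mathcal S_k)$ of $f$, so it has error at most $(2+\tau(m,k))\varepsilon$.

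## 4 Choosing the model size

For a target error $\varepsilon\ge e$ define
$$m^*(\varepsilon)=\min\{m:\mathcal E_m\le\varepsilon\},\qquad\delta(\varepsilon)=\inf\{m>0:W(m)\le\varepsilon\}.$$
The first quantity is the minimal model size, and involves a search over all subspaces. The second involves only the convex problem (1). Indeed, by the proof of Lemma 3, each point $\big(\mathrm E|h_\beta(\hat f)|_{\mathbb H}^2,\ \mathrm E\|f-h_\beta(\hat f)\|\big)$ lies on the graph of $W$, and both coordinates can be estimated by simulation from the prior. One may view $\delta$ as an averaged form of the RKHS term in the concentration function of van der Vaart and van Zanten (2008).

**Theorem 10** *For every $\kappa>1$,*
$$\delta(\varepsilon)\le m^*(\varepsilon),\qquad m^*(\kappa\varepsilon)\le(1+o(1))\,\frac{\delta(\varepsilon)}{1-\kappa^{-2}} .$$
*The $o(1)$ term depends only on $\kappa$ and $\delta(\varepsilon)$, and tends to zero as $\delta(\varepsilon)\to\infty$.*

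**Proof.** The first inequality is Theorem 7(i). For the second, take $m=\delta(\varepsilon)+1$ and the least $k\ge2$ with $(\sqrt m+30\sqrt{\log k})^2\le(1-\kappa^{-2})k$. Then (4) gives $\mathcal E_k\le\mathcal R_k\le\kappa\varepsilon$. $\square$

For instance, error $\varepsilon$ requires $\delta(\varepsilon)$ basis functions, and about $\frac43\delta(\varepsilon)$ sample paths give error $2\varepsilon$ when $\delta(\varepsilon)$ is large.

We now return to regression with covariance function $C$ and $\sigma^2>0$. Put
$$K_{ij}=C(x_i,x_j),\qquad H=K+\sigma^2I,\qquad d=\mathrm{Tr}\,KH^{-1}.$$
The GP predictor has $\mathrm E|\hat f|^2_{\mathbb H}=d$. So $W(d)=e$, and (4) gives
$$\mathcal R_k\le\tau(d,k)\,e\tag{7}$$
in every norm. For inputs drawn independently from a density with Mercer eigenvalues $\lambda_i$, Jensen's inequality gives the familiar bound $\mathrm E\,d\le\sum_i\lambda_i/(\lambda_i+\sigma^2/n)$. This sum is a smoothed count of the eigenvalues above $\sigma^2/n$. In that form the rule of Ferrari Trecate *et al.* (1999) gives a sufficient order of model size for every norm, provided that sample paths replace the eigenfunctions.

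The predictor behind (7) uses $\hat f$. At the price of a weaker constant, it can be replaced by Projected Bayes Regression in the random basis:
$$b=\sum_{j=1}^kw_jf_j,\qquad w=(\Phi^\top\Phi+k\sigma^2I)^{-1}\Phi^\top\bar t,\qquad\Phi_{ij}=f_j(x_i).$$
For $k\le n$ this takes $O(nk^2)$ operations once the paths have been drawn. It is also the ensemble Kalman update of a known prior mean. Related bounds in Hilbert norms are given by Bach (2017) and Al-Ghattas and Sanz-Alonso (2024).

**Theorem 11** *There is an absolute constant $c$ such that, if $u\ge1$ and $k\ge c(d+u)$, the event $\mathcal A=\{\Phi\Phi^\top/k+\sigma^2I\succeq H/2\}$ has probability at least $1-e^{-u}$. In every norm,*
$$\mathrm E\big[\mathbf 1_{\mathcal A}\|b-\hat f\|\big]\le4\sqrt{d/k}\;\mathrm E\|f-\hat f\| .$$

**Proof.** Let $y_j$ be the $j$th column of $\Phi$. The vectors $H^{-1/2}y_j$ are Gaussian, and their covariance has trace $d$ and norm at most one. By Koltchinskii and Lounici (2017), with probability at least $1-e^{-u}$ their sample covariance is within $c'\big(\sqrt{(d+u)/k}+(d+u)/k\big)$ of its mean in operator norm, where $c'$ is absolute. This proves the first claim.

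Let $G:\mathbb R^n\to B$ be the linear map with $\hat f=G\bar t$. Put $\hat H=\Phi\Phi^\top/k+\sigma^2I$, $\alpha=\hat H^{-1}\bar t$ and $\rho_j=f_j-Gy_j$. Then $b=k^{-1}\sum_jf_j\,y_j^\top\alpha$ and $\hat f=G\hat H\alpha$. Thus
$$b-\hat f=\Delta\alpha,\qquad\Delta=\frac1k\sum_j\rho_jy_j^\top-\sigma^2G .$$
The operator $\Delta$ has mean zero, because $\mathrm E\rho_jy_j^\top=G(H-K)$.

Given paths in $\mathcal A$, the covariance of $\alpha$ is $\hat H^{-1}H\hat H^{-1}\preceq4H^{-1}$. By Jensen's inequality the expectation to be bounded is at most $2\mathrm E\|\Delta\alpha_0\|$, where $\alpha_0\sim N(0,H^{-1})$ is independent of the paths.

Subtract an independent copy of $\Delta$, and rotate each pair consisting of a path and its copy by $45^\circ$. With primes denoting the copies, this gives
$$\mathrm E\|\Delta\alpha_0\|\le\frac2k\,\mathrm E\Big\|\sum_j\rho_j\,(y_j')^\top\alpha_0\Big\|\le2\Big(\frac{\mathrm E\,\alpha_0^\top K\alpha_0}k\Big)^{1/2}\mathrm E\|\rho_1\|=2\sqrt{d/k}\;\mathrm E\|\rho_1\| .$$
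Finally $r$ has the law of $\rho_1$ plus an independent zero-mean term, so $\mathrm E\|\rho_1\|\le\mathrm E\|r\|$. $\square$

## 5 Examples

*Eigenfunctions can be a poor basis.* Let $f$ be standard white noise on $N$ points, fully observed, with the uniform norm. If the input probabilities are distinct, the Mercer eigenfunctions are multiples of the coordinate vectors. The first $N/2$ of them leave an error asymptotic to $\sqrt{2\log N}$. Every linear method of rank $N/2$ has error of at least this order (Maiorov and Wasilkowski, 1996; Ling and Wang, 2026).

Soft thresholding at level 1 has error at most 1, and mean square RKHS norm $N\,\mathrm E(|g_1|-1)_+^2<0.16N$. So $W(0.16N)\le1$. By (4), $N/2$ sample paths give error below $1.25$ for large $N$.

*Brownian motion.* In the uniform norm on $[0,1]$, the best $m$-dimensional space has error of order $m^{-1/2}$ (Maiorov, 1993). Linear methods achieve only $(m^{-1}\log m)^{1/2}$ (Maiorov and Wasilkowski, 1996). Corollary 9 shows that a Brownian path is at expected uniform distance $O(k^{-1/2})$ from the span of $k$ independent ones.

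*Sparse kernel expansions.* A method that selects $m$ of the $n$ functions $C(\cdot,x_i)$ after seeing the targets takes values in a union of $\binom nm$ spaces. Whatever its selection rule and coefficients, its error is at least $W\big(m+2\log\binom nm\big)$.

*Neural networks.* Suppose that a network has $P$ weights in $[-1,1]$, and that the map from weights to $B$ is $L$-Lipschitz for the maximum norm on weights. Its range lies within $\eta\varepsilon$ of a set of at most $(1+L/(\eta\varepsilon))^P$ functions. If some training procedure achieves error $\varepsilon$, then Corollary 9(i) shows that
$$O\Big(\eta^{-1}\big[P\log\big(1+L/(\eta\varepsilon)\big)+\log(1/\eta)\big]\Big)$$
sample paths achieve error $(1+\eta)^2\varepsilon$.

## 6 Discussion

We have shown that the choice of basis and the choice of model size have the same answers in every norm. Sample paths of the prior lose asymptotically at most the factor $(1-m/k)^{-1/2}$ against the best model, and the number of paths needed is governed by the function $W$. When the target is drawn from a GP, nonlinear models can improve on this only to the extent allowed by Theorem 7.

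The results have three limitations. The bounds hold in expectation over the basis, for each fixed norm and set of inputs, and do not cover a norm chosen after the paths are seen. The coefficients in Theorem 8 solve a convex problem involving $\hat f$; the cheap predictor of Theorem 11 needs $k$ to exceed $d$, and its cost does not include drawing the paths. Finally, the term $30\sqrt{\log k}$ makes (5) informative only for large $k$. We conjecture that it is unnecessary, and that the exact Hilbert space inequality
$$\mathrm E\,\mathrm{dist}(f,\mathcal S_k)^2\le\Big(1+\frac m{k-m-1}\Big)\inf_{\dim\mathcal M\le m}\mathrm E\,\mathrm{dist}(f,\mathcal M)^2,\qquad k\ge m+2,$$
holds in every Banach space. We have not proved this.
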